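\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand*\circled[1]{\tikz[baseline=(char.base)]{
  \node[shape=circle,draw,inner sep=1.5pt] (char) {#1};}}
\SetKwInput{KwInitialize}{Initialize}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\p{\mathbf{p}}
\def\q{\mathbf{q}}
\def\g{\mathbf{g}}
\def\e{\mathbf{e}}
\def\cc{\mathbf{c}}
\def\Reg{\mathcal{R}}
\def\tO{\tilde{\mathcal{O}}}
\newcommand{\done}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Analysis of Adversarial Bandits with Unbounded Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bounds of Chen and Zhang for
\texttt{UMAB-NN} and \texttt{UMAB-G}, their algorithms for adversarial bandits with
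losses of unknown size. The proof rests on one invariant: once a constant is added to
the log-barrier, the minimum of the regularized objective never falls below the
learner's cumulative estimated loss. The invariant follows by completing a square, for
both signs of the loss at once, and consecutive action distributions are never
compared. We also show that the non-adaptive bound, as originally stated, omits an
additive term that matters for very small losses, and that a change to the clipping
threshold removes this term.
\end{abstract}

\section{Introduction}
Classical algorithms for the adversarial multi-armed bandit problem \cite{ACFS02} are
tuned to a known range of the losses. Chen and Zhang \cite{CZ23} gave two algorithms
that need no such range. For $n$ arms and loss vectors $\ell_1,\dots,\ell_T$, write
\[
V=\sum_{t=1}^T\|\ell_t\|_\infty^2,\qquad S=\sum_{t=1}^T\|\ell_t\|_\infty,\qquad
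\ell_\infty=\max_{t}\|\ell_t\|_\infty,\qquad
\ell_\infty^-=\max_{t,k}\,\max(-\ell_{t,k},0).
\]
Their Theorem~1 is the first bound below, and their Theorem~2 consists of the other two:
\begin{align}
&\text{\texttt{UMAB-NN}, non-negative losses:}
 &\Reg_T&\le\tO\big(\sqrt{nV}\big),\label{cz:nn}\\
&\text{\texttt{UMAB-G}, non-adaptive:}
 &\Reg_T&\le\tO\big(\ell_\infty n^2+\sqrt{nV}+\ell_\infty^-\sqrt{nT}\big),\label{cz:na}\\
&\text{\texttt{UMAB-G}, adaptive:}
 &\Reg_T&\le\tO\big(\ell_\infty n^2+\sqrt{nV}+(1+\ell_\infty)\sqrt{nS}\big).\label{cz:ad}
\end{align}
As in their proof, $\tO$ hides factors logarithmic in $nT$ and $1+\ell_\infty$.

The original analysis uses ten lemmas. Most of them serve to control a stability term.
This term is written as a local norm at an unknown point between two iterates, the
iterates are compared through their Lagrange multipliers, and the resulting bounds are
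summed against a learning rate that lags by one round. We are led to ask:
\begin{center}
Can the \textbf{same} algorithms be analyzed \textbf{without} tracking how their iterates move?
\end{center}

\begin{table}[t]
\centering
\begin{tabular}{||l|l|l||}
\hline
\textbf{Step} & \textbf{In \cite{CZ23}} & \textbf{Here}\\
\hline\hline
Regularized leader and local norms & Lemmas 1, 2 & Lemma~\ref{lem:key}\\
Summing the stability terms & Lemma 6 & not needed\\
Ratio of consecutive iterates & Lemmas 3, 7, 8 & not needed\\
Sampling probabilities & Lemma 3 & Lemma~\ref{lem:explore}\\
Cost of exploration & Lemmas 4, 9, 10 & inequalities \eqref{eq:mean}, \eqref{eq:tele}\\
Cost of clipping & Lemma 5 & same counting argument\\
\hline
\end{tabular}
\caption{The two proofs, step by step}
\label{table:1}
\end{table}

They can, and Table~\ref{table:1} shows what is saved. This paper makes three contributions.
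\begin{enumerate}
\item We prove one lemma that covers both algorithms and both signs of the loss. Its
bound has no stability term, and \eqref{cz:nn} follows at once.
\item We deduce the guarantees of the unmodified \texttt{UMAB-G}, with explicit
constants. We obtain \eqref{cz:ad} for all losses and \eqref{cz:na} whenever
$\ell_\infty\ge1/n$. The original proof tacitly assumes $\ell_\infty\ge1/\sqrt2$.
\item We show that \eqref{cz:na} is false for the unmodified algorithm without some such
condition. If the clipping threshold starts at zero and follows the observed losses,
the same proof gives \eqref{cz:na} for all losses.
\end{enumerate}

\section{Problem Setup and Related Works}
Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$ and $\kappa=33+\log T$. We write
$\Delta_n^\circ$ for the set of probability vectors in $\R^n$ with positive entries,
$\e_k$ for the $k$th basis vector and $\mathbf 1_n$ for the all-ones vector. Note that
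$\ell_\infty\le\sqrt V$ and $S\le\sqrt{TV}$.

\paragraph{The bandit game:}
An oblivious adversary fixes $\ell_1,\dots,\ell_T\in\R^n$. In round $t$ the learner
draws an arm $k_t$ and sees only $x_t=\ell_{t,k_t}$. If $k^\circ$ is an arm of least
total loss, the regret is
\[
\Reg_T=\E\Big[\sum_{t=1}^Tx_t\Big]-\sum_{t=1}^T\ell_{t,k^\circ}.
\]

\subsection{Related Works}
\paragraph{Bandits with unknown scale:}
Hadiji and Stoltz \cite{HS23} obtained regret $\tO(\ell_\infty\sqrt{nT})$ without
knowing $\ell_\infty$. Putta and Agrawal \cite{PA22} gave data-dependent bounds using
the log-barrier, and \cite{CZ23} improved their dependence on $n$. Chen and Zhang later
removed the logarithms from the worst-case rate with a different algorithm \cite{CZ24},
whose bound does not adapt to $V$ or $S$. The algorithms below, the three-term
decomposition in Section~\ref{sec:general} and the count of clipped rounds are all from
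\cite{CZ23}. The threshold in Section~\ref{sec:small} starts at zero as in \cite{CZ24},
and its error telescopes as in Cutkosky \cite{Cut19}.

\paragraph{Analyses of the regularized leader:}
Telescoping the optimal value of the objective is standard \cite{McM17,Ora19}, as is the
fact that adding a constant to the regularizer changes no iterate. It is also known that
one step of the log-barrier is governed by the function $x-\log(1+x)$; see, e.g.,
\cite[Appendix~C.2]{TIH24}. This function is commonly bounded by $x^2$, after which
unbounded losses call for a second estimate and a summation lemma
\cite[Lemma~3]{OP18}. Our completed square amounts to bounding it by $x^2/(1+x)$
instead. Paying for each round by the growth of the regularizer is the idea behind
\texttt{AdaHedge} \cite{dREGK14}, \texttt{AdaFTRL} \cite{OP18} and isotuning
\cite{OH21}, which define their learning rates through this balance. Our observation is
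that, with the denominator $1+x$ retained, the explicit learning rates of \cite{CZ23}
already pay for every round, however large its loss. No result from these works is used
in the proofs below.

\section{Algorithm and Analysis}
Both algorithms are instances of Follow-the-Regularized-Leader. They produce estimates
$\g_t\in\R^n$, each with \emph{at most one non-zero entry}, and inverse learning rates
$\beta_t\ge0$ (written $1/\eta_t$ in \cite{CZ23}). They then choose
\begin{equation}\label{eq:ftrl}
\p_t\in\arg\min_{\p\in\Delta_n^\circ}F_t(\p),\qquad
F_t(\p)=\sum_{s<t}\langle\g_s,\p\rangle+\beta_t\Psi(\p),\qquad
\Psi(\p)=32n+\sum_{k=1}^n\log\frac1{np_k}.
\end{equation}
This $\Psi$ differs from the regularizer of \cite{CZ23} by a constant, so the iterates
are the same. By the AM--GM inequality, $\Psi\ge32n$. The minimizer exists when
$\beta_t>0$. In the algorithms below $\beta_t=0$ occurs only when $F_t\equiv0$, and
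$\p_t$ is then taken to be uniform.

As in \cite{PA22,CZ23}, we compete with
$\p^\dagger=(1-\frac1T)\e_{k^\circ}+\frac1{nT}\mathbf 1_n$. Its entries are at least
$1/(nT)$, and $\|\p^\dagger-\e_{k^\circ}\|_1\le2/T$. Hence
\begin{equation}\label{eq:comp}
\Psi(\p^\dagger)\le(\kappa-1)n,\qquad
\Reg_T\le2\ell_\infty+\E\Big[\sum_{t=1}^T\big(x_t-\langle\ell_t,\p^\dagger\rangle\big)\Big].
\end{equation}

\subsection{Non-negative loss}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwInitialize{$\beta_1=0$}
\For{$t=1,\dots,T$}{
Compute $\p_t$ by \eqref{eq:ftrl}, draw $k_t\sim\p_t$ and observe $x_t$\;
Set $\g_t=x_t\e_{k_t}/p_{t,k_t}$ and
$\beta_{t+1}=\frac12\sqrt{\frac1n\sum_{s\le t}x_s^2}$\;
}
\caption{\texttt{UMAB-NN} \cite{CZ23}}
\label{alg:nn}
\end{algorithm}

\begin{theorem}\label{thm:nn}
On every non-negative loss sequence, Algorithm~\ref{alg:nn} satisfies
$\Reg_T\le\kappa\sqrt{nV}$.
\end{theorem}

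\paragraph{Proof of Theorem~\ref{thm:nn}}
We use the following deterministic lemma, stated so that it also covers negative losses.

\begin{lemma}\label{lem:key}
In \eqref{eq:ftrl}, let $z_t=\langle\g_t,\p_t\rangle$. Suppose that for every $t\in[T]$,
\begin{equation}\label{eq:hyp}
z_t\ge-\frac23\beta_t\qquad\text{and}\qquad
\beta_{t+1}^2\ge\beta_t^2+\frac{z_t^2}{4n}.
\end{equation}
Then $\sum_{t=1}^Tz_t\le F_{T+1}(\q)$ for every $\q\in\Delta_n^\circ$. Equivalently,
\[
\sum_{t=1}^T\langle\g_t,\p_t-\q\rangle\le\beta_{T+1}\Psi(\q).
\]
\end{lemma}

The idea is that adding $\g_t$ changes the minimum of the objective by at least
$z_t-z_t^2/(\beta_t+z_t)$. Because $\Psi\ge32n$, raising $\beta_t$ to $\beta_{t+1}$
makes up the shortfall. Appendix~\ref{app:key} carries this out in three displays.

In Algorithm~\ref{alg:nn} we have $z_t=x_t\ge0$ and
$\beta_{t+1}^2=\beta_t^2+z_t^2/(4n)$, so \eqref{eq:hyp} holds. Moreover
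$\E[\g_t]=\ell_t$ and $n\beta_{T+1}\le\frac12\sqrt{nV}$. By \eqref{eq:comp} and
Lemma~\ref{lem:key},
$\Reg_T\le2\ell_\infty+\frac12(\kappa-1)\sqrt{nV}\le\kappa\sqrt{nV}$. \done

\subsection{General loss}\label{sec:general}
For signed losses, Algorithm~\ref{alg:g} clips each observation from below. It also
moves a mass $\rho_t$ from the most likely arm to each unlikely arm.\footnote{The
pseudocode of \cite{CZ23} prints $\cc_t$ for $\cc_s$ in the adaptive rate. The appendix
of that paper uses $A_t=2\sum_{s\le t}|\langle\g_s,\cc_s\rangle|$ instead. Our proof
covers this choice as well, since it uses only $A_0=0$ and
$2|\langle\g_t,\cc_t\rangle|\le A_t-A_{t-1}\le4|\langle\hat\ell_t,\cc_t\rangle|$.}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwInitialize{$C_1=-1$, $\beta_1=4|C_1|$, $\rho_1=1/(2n^2)$}
\For{$t=1,\dots,T$}{
Compute $\p_t$ by \eqref{eq:ftrl} and pick $k_t^\star\in\arg\max_kp_{t,k}$\;
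Set $\cc_t=\sum_{k:\,p_{t,k}<\rho_t}(\e_k-\e_{k_t^\star})$ and $\p_t'=\p_t+\rho_t\cc_t$\;
Draw $k_t\sim\p_t'$, observe $x_t$ and clip it to $y_t=\max(2C_t,x_t)$\;
Set $\hat\ell_t=x_t\e_{k_t}/p'_{t,k_t}$ and $\g_t=y_t\e_{k_t}/p'_{t,k_t}$\;
Set $C_{t+1}=\min(C_t,y_t)$ and
$\beta_{t+1}=4\sqrt{C_{t+1}^2+\frac1n\sum_{s\le t}y_s^2}$\;
(Non-Adaptive) Set $\rho_{t+1}=1/(2n^2+\sqrt{nT})$\;
(Adaptive) Set $\rho_{t+1}=1/(2n^2+\sqrt{A_t})$, where
$A_t=4\sum_{s\le t}|\langle\hat\ell_s,\cc_s\rangle|$\;
}
\caption{\texttt{UMAB-G} \cite{CZ23}}
\label{alg:g}
\end{algorithm}

\begin{theorem}\label{thm:g}
Let $B=4\kappa(n+n\ell_\infty^-+\sqrt{nV})$ and
$D=\ell_\infty^-\log_2(1+\ell_\infty^-)$. On every loss sequence,
Algorithm~\ref{alg:g} satisfies
\begin{align}
&\text{Non-Adaptive:}
 &\Reg_T&\le B+2\sqrt{nV}+D\big(2n^2+\sqrt{nT}\big),\label{eq:na}\\
&\text{Adaptive:}
 &\Reg_T&\le B+\sqrt{8nS}+\ell_\infty\log\big(1+\sqrt{8nS}\big)
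   +D\big(2n^2+\sqrt{8nS}\big).\label{eq:ad}
\end{align}
In particular, \eqref{cz:ad} always holds, and \eqref{cz:na} holds whenever
$\ell_\infty\ge1/n$.
\end{theorem}

Note that \eqref{eq:ad} has $\ell_\infty^-\sqrt{nS}$ where \eqref{cz:ad} has
$\ell_\infty\sqrt{nS}$, up to logarithms. Only negative losses contribute to this term.

\paragraph{Proof of Theorem~\ref{thm:g}}
By construction, $|y_t|\le|x_t|$, the sequence $|C_t|$ is non-decreasing, and $\rho_t$
is non-increasing. We need one elementary fact about the sampling distribution, checked
in Appendix~\ref{app:explore}.

\begin{lemma}\label{lem:explore}
For all $t$ and $k$, we have
$p'_{t,k}\ge\max\big(\frac34p_{t,k},\ \rho_t|c_{t,k}|,\ \rho_t\big)$.
\end{lemma}

Since $\E[\hat\ell_t]=\ell_t$ and $\langle\hat\ell_t,\p_t'\rangle=x_t$, inequality
\eqref{eq:comp} bounds $\Reg_T-2\ell_\infty$ by the expectation of
\[
\sum_{t=1}^T\langle\hat\ell_t,\p_t'-\p^\dagger\rangle
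=\underbrace{\sum_{t=1}^T\langle\g_t,\p_t-\p^\dagger\rangle}_{\circled{1}}
+\underbrace{\sum_{t=1}^T\rho_t\langle\g_t,\cc_t\rangle}_{\circled{2}}
+\underbrace{\sum_{t=1}^T\langle\g_t-\hat\ell_t,\p^\dagger-\p_t'\rangle}_{\circled{3}}.
\]
The three terms use the three bounds of Lemma~\ref{lem:explore}, in order.

\medskip\noindent\textbf{Bounding \circled{1}:}
Here $z_t=y_t\,p_{t,k_t}/p'_{t,k_t}$, and the ratio of probabilities lies in
$(0,\frac43]$. Since $y_t\ge2C_t\ge-\beta_t/2$, we get $z_t\ge-\frac23\beta_t$. Also
$\beta_{t+1}^2-\beta_t^2\ge16y_t^2/n\ge9z_t^2/n$. Thus Lemma~\ref{lem:key} applies.
As $|C_{T+1}|\le1+\ell_\infty^-$, it gives
\[
2\ell_\infty+\circled{1}\le2\ell_\infty+(\kappa-1)n\beta_{T+1}
\le2\sqrt V+4(\kappa-1)\big(n+n\ell_\infty^-+\sqrt{nV}\big)\le B.
\]

\medskip\noindent\textbf{Bounding \circled{2}:}
Let $b_t=|\langle\g_t,\cc_t\rangle|$, so that $b_t\le|\langle\hat\ell_t,\cc_t\rangle|$.
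The vector $\cc_t$ is fixed before $k_t$ is drawn, and $\|\cc_t\|_1\le2n$. Therefore
\begin{equation}\label{eq:mean}
\E[b_t]\le\E\big[|\langle\hat\ell_t,\cc_t\rangle|\big]
=\E\Big[\sum_{k=1}^n|\ell_{t,k}c_{t,k}|\Big]\le2n\|\ell_t\|_\infty.
\end{equation}
For the non-adaptive rate, $\cc_1=0$ because $\p_1$ is uniform, and
$\rho_t\le1/\sqrt{nT}$ for $t\ge2$. Hence
$\E[\circled{2}]\le2nS/\sqrt{nT}\le2\sqrt{nV}$.

For the adaptive rate, we have
$b_t\le\frac12(A_t-A_{t-1})\le\sqrt{A_t}(\sqrt{A_t}-\sqrt{A_{t-1}})$, while
Lemma~\ref{lem:explore} gives $\rho_tb_t\le|y_t|\le\ell_\infty$. Using
$\rho_{t+1}\sqrt{A_t}\le1$ and $1-r\le\log(1/r)$, we obtain
\begin{equation}\label{eq:tele}
\rho_tb_t=\rho_{t+1}b_t+\rho_tb_t\Big(1-\frac{\rho_{t+1}}{\rho_t}\Big)
\le\sqrt{A_t}-\sqrt{A_{t-1}}+\ell_\infty\log\frac{\rho_t}{\rho_{t+1}}.
\end{equation}
The sum over $t$ telescopes to at most $\sqrt{A_T}+\ell_\infty\log(1+\sqrt{A_T})$. By
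\eqref{eq:mean}, $\E[A_T]\le8nS$. Jensen's inequality now gives
$\E[\sqrt{A_T}]\le\sqrt{8nS}$ and
$\E[\circled{2}]\le\sqrt{8nS}+\ell_\infty\log(1+\sqrt{8nS})$.

\medskip\noindent\textbf{Bounding \circled{3}:}
Whenever $y_t\ne x_t$, we have $0<y_t-x_t\le\ell_\infty^-$ and the threshold doubles.
Since $|C_1|=1$ and $|C_{T+1}|\le1+\ell_\infty^-$, this happens at most
$\log_2(1+\ell_\infty^-)$ times. Thus $\sum_t(y_t-x_t)\le D$, and
\[
\circled{3}\le\sum_{t=1}^T\frac{y_t-x_t}{p'_{t,k_t}}\le\frac D{\rho_{T+1}}.
\]
The expectation of $1/\rho_{T+1}$ is $2n^2+\sqrt{nT}$ for the non-adaptive rate, and at
most $2n^2+\sqrt{8nS}$ for the adaptive rate.

\medskip
Adding the three estimates proves \eqref{eq:na} and \eqref{eq:ad}. Every term in these
bounds is of the order allowed by \eqref{cz:na} and \eqref{cz:ad} respectively, except
the term $4\kappa n$ in $B$. If $\ell_\infty\ge1/n$, this term is at most
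$4\kappa\ell_\infty n^2$, which gives \eqref{cz:na}. In all cases, the trivial bound
$\Reg_T\le2S$ lets us replace it by $\min(4\kappa n,2S)\le\sqrt{8\kappa nS}$, which
gives \eqref{cz:ad}. \done

\subsection{Very small loss}\label{sec:small}
It remains to consider \eqref{cz:na} when $\ell_\infty<1/n$. The obstacle is the initial
threshold $C_1=-1$, which builds a unit of loss into the algorithm.

\begin{theorem}\label{thm:small}
Consider Algorithm~\ref{alg:g} with the non-adaptive rate.
\begin{enumerate}
\item[(a)] If $n=2$ and $\ell_t=(0,1/T)$ for all $t$, then $\Reg_T\ge1/3$, whereas the
right side of \eqref{cz:na} is $\tO(T^{-1/2})$.
\item[(b)] If the threshold is instead defined by $C_1=0$ and $C_{t+1}=\min(C_t,x_t)$,
then \eqref{cz:na} holds on every loss sequence. Explicitly,
\[
\Reg_T\le(4\kappa+2)\sqrt{nV}+\ell_\infty^-\big(4\kappa n+2n^2+\sqrt{nT}\big).
\]
\end{enumerate}
\end{theorem}

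\paragraph{Proof of Theorem~\ref{thm:small}}
(a) The optimality condition for \eqref{eq:ftrl} reads
\[
\frac1{p_{t,2}}-\frac1{p_{t,1}}=\frac1{\beta_t}\sum_{s<t}g_{s,2}\ge0,
\]
so $p_{t,1}\ge1/2$ for all $t$. Suppose that $p_{s,2}\ge1/3$ for all $s<t$. Since
$\rho_s\le1/8$, we then have $\p_s'=\p_s$ and $g_{s,2}\le3/T$ for these $s$. As
$\beta_t\ge4$, it follows that $1/p_{t,2}\le2+\frac34<3$. By induction, the second arm is
drawn with probability at least $1/3$ in every round, so $\Reg_T\ge1/3$.

(b) It remains true that $|y_t|\le|x_t|$, that $|C_t|$ is non-decreasing and that
$\beta_t\ge4|C_t|$. The proof of \eqref{eq:na} used the threshold in only two other
places, namely to bound $|C_{T+1}|$ and $\sum_t(y_t-x_t)$. Now
$|C_{T+1}|\le\ell_\infty^-$, so the term $4\kappa n$ drops out of $B$. Also
$0\le y_t-x_t\le C_t-C_{t+1}$, so $D$ may be replaced by $\ell_\infty^-$. \done

\section{Conclusion}
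The guarantees of \texttt{UMAB-NN} and \texttt{UMAB-G} come from a single invariant of
the log-barrier objective. The sign of the loss enters that invariant only through the
condition $z_t\ge-\frac23\beta_t$. Non-negative losses satisfy it automatically. For
general losses, clipping enforces it and exploration limits the resulting bias.

\appendix
\section{Detailed comparison to Chen and Zhang}
The proof in \cite{CZ23} bounds $C_{T+1}^2$ by $2\ell_\infty^2$. Since $|C_{T+1}|\ge1$,
that step requires $\ell_\infty\ge1/\sqrt2$. Theorem~\ref{thm:g} therefore covers every
loss sequence to which the original argument applies.

For negative losses, the original argument turns on the inequality
$p_{t+1,k_t}\le6p_{t,k_t}$, whose proof needs $\beta_{t+1}\le3\beta_t$.
Lemma~\ref{lem:key} places no upper limit on $\beta_{t+1}$. This is why the threshold in
Theorem~\ref{thm:small}(b) may jump by an arbitrary factor.

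\section{Proof of technical lemmas}
\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}
Since $F_1\ge0$, the lemma follows by induction once we show that
\[
F_{t+1}(\q)\ge F_t(\p_t)+z_t\qquad\text{for all }t\in[T]\text{ and }\q\in\Delta_n^\circ.
\]
Write $\beta=\beta_t$, $z=z_t$ and $\delta=\beta_{t+1}-\beta_t\ge0$. If $z=0$, then
$\g_t=0$ and $F_{t+1}\ge F_t$, so the claim holds. Otherwise let $j$ be the index of the
non-zero entry of $\g_t$. The first condition in \eqref{eq:hyp} gives
$0<2\beta+|z|\le8(\beta+z)$.

Put $w_k=\sqrt{q_k/p_{t,k}}$. Since $\p_t$ is an interior minimizer,
$\langle\nabla F_t(\p_t),\q-\p_t\rangle=0$. Subtracting this term and using
$\log w\le w-1$, we get
\[
F_t(\q)-F_t(\p_t)=\beta\sum_{k=1}^n\big(w_k^2-1-2\log w_k\big)
\ge\beta\sum_{k=1}^n(w_k-1)^2\ge\beta(w_j-1)^2.
\]
Next, $F_{t+1}(\q)=F_t(\q)+zw_j^2+\delta\Psi(\q)$ and $\Psi\ge32n$. Completing the
square in $w_j-1$,
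\[
F_{t+1}(\q)-F_t(\p_t)-z\ge(\beta+z)(w_j-1)^2+2z(w_j-1)+32n\delta
\ge32n\delta-\frac{z^2}{\beta+z}.
\]
The right side is non-negative, because the second condition in \eqref{eq:hyp} gives
\[
\delta\ge\sqrt{\beta^2+\frac{z^2}{4n}}-\beta
=\frac{z^2/(4n)}{\sqrt{\beta^2+z^2/(4n)}+\beta}
\ge\frac{z^2}{4n(2\beta+|z|)}\ge\frac{z^2}{32n(\beta+z)}.
\]
This proves the claim. \done

\subsection{Proof of Lemma~\ref{lem:explore}}\label{app:explore}
For $k\ne k_t^\star$ we have $c_{t,k}\in\{0,1\}$ and $p'_{t,k}\ge\max(p_{t,k},\rho_t)$,
which suffices. Now let $k=k_t^\star$, so that $p_{t,k}\ge1/n>\rho_t$. Then
$c_{t,k}=-m$, where $m<n$ is the number of arms with probability below $\rho_t$. The
other $n-m$ arms have total mass at least $1-m\rho_t\ge\frac12$, so
$p_{t,k}\ge\frac1{2(n-m)}$. Since $4m(n-m)\le n^2$,
\[
\rho_t|c_{t,k}|\le\frac m{2n^2}\le\frac1{8(n-m)}\le\frac{p_{t,k}}4.
\]
Hence $p'_{t,k}\ge\frac34p_{t,k}$, and this is at least both $\rho_t|c_{t,k}|$ and
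$\frac3{4n}\ge\rho_t$. \done

\end{document}
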